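# Real-Time Iterations on Shrinking Horizons Can Contract beyond the Off-Line Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real-time iteration scheme performs one Newton-type step per sampling time. Its contractivity is usually derived from the condition $\kappa<1$ on the relative Hessian error, under which the off-line method converges. It is shown that on shrinking horizons small disturbances are removed at a rate strictly below $\kappa>0$. If the scheme is initialized at a nominal solution, it remains contractive for $\kappa<\exp(c/\tau^2)$, where $\tau\ge1$ is the time constant of the stabilized linearized system. The order $\tau^{-2}$ is optimal. The estimates are local and uniform in the horizon length, and they allow persistent disturbances and active set changes without strict complementarity. They require exact Jacobians, uniformly smooth data, uniformly positive definite reduced Hessians, and a rank and stabilizability condition for the path constraints. For affine path constraints, the loss of optimality is also bounded. In a Gauss–Newton example the exact rate is computed, and the admissible values of $\kappa$ become arbitrarily large as $\tau\to0$.

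**Key words.** real-time iteration, Newton-type optimization, optimal feedback control, nonlinear model predictive control, active set changes, weighted norms

**AMS subject classifications.** 49N35, 90C31, 90C55, 93C55

## 1. Introduction

Nonlinear model predictive control generates feedback by solving an optimal control problem for each measured state. When the sampling time is short, the problem changes before an iterative solver has converged. The *real-time iteration* scheme therefore takes a single Newton-type step, applies the first control, and passes the remaining trajectory on to the next problem.

Diehl, Bock, and Schlöder [3, Theorem 4.1] proved that this scheme contracts on shrinking horizons. They assume a contraction constant $\kappa<1$ for each of the shrinking problems, no inequality constraints, and no disturbances after the initial one. Their rate is $\kappa$ plus a term proportional to the first step.

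Several of these restrictions have since been removed. Moving horizons are treated in [4], and tracking estimates with inequality constraints are given by Zavala and Anitescu [17] and Tran Dinh, Savorgnan, and Diehl [15]. Closed-loop stability with active set changes was established by Liao-McPherson, Nicotra, and Kolmanovsky [9] for sufficiently many iterations per sample, and by Zanelli, Tran-Dinh, and Diehl [16] for sufficiently short sampling times. Recent work covers hybrid systems [13] and degenerate constraints on manifolds [8]. Closest to our analysis is that of Na and Anitescu [12]. They use exponential decay of sensitivity [11] to obtain stagewise, horizon-independent estimates for exact Newton steps on equality constrained problems, with a sufficiently long lag between steps.

All of these analyses rely on an underlying method that converges on a fixed problem. We show that the real-time iteration does not always need this property. Because the Hessian error is symmetric, an iteration error spreads along the horizon only diffusively, whereas the current time advances by one stage per iteration. Most of the error created by a disturbance is therefore discarded with the past stages. This resembles convective instability in open flows [6].

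For an unmodified scheme initialized at a nominal solution, we obtain

$$\|y^k-y^k_*\|_\infty\le C\sum_{l=0}^k\theta^{k-l}|w_l|,\qquad \theta=\kappa\exp(-c_1\kappa^2/\tau^2)<\kappa,$$

whenever $0<\kappa<\exp(c_1/\tau^2)$. Here $y^k$ is the iterate, $y^k_*$ is the exact local solution, and the $w_l$ are small disturbances. The assumptions are (A1), (A2), and (A3′) below, with the scaling of Proposition 2.1. They are imposed only on the first problem, near the initial guess. Neither $C$ nor the admissible disturbance size depends on the horizon length. To our knowledge, neither a general rate below $\kappa$ nor contractivity for $\kappa\ge1$ was known, even without inequality constraints.

We do not treat moving horizons, terminal constraints, or inexact Jacobians. Unlike [3], we require positive definite reduced Hessians and give no explicit convergence radius. For $\kappa>1$, the error allowed in the initial guess decreases exponentially with the horizon length; section 6 shows why.

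### 1.1. Real-time optimal feedback control

We consider the disturbed system

$$x_{k+1}=f_k(x_k,u_k)+w_{k+1},\qquad k=0,\dots,N-1. \tag{1.1}$$

At time $k$ the controller faces the problem $P_k(x_k)$:

$$\min_{s_k,\dots,s_N,\;q_k,\dots,q_{N-1}}\ \sum_{i=k}^{N-1}L_i(s_i,q_i)+E(s_N) \tag{1.2a}$$

subject to

$$x_k-s_k=0,\qquad f_i(s_i,q_i)-s_{i+1}=0,\qquad h_i(s_i,q_i)\in Y_i,\qquad i=k,\dots,N-1. \tag{1.2b}$$

The sets $Y_i\subset\mathbb R^{m_i}$ are nonempty, closed, and convex. They may describe equalities, inequalities, or conic constraints. The problem of [3] is the case $m_i=0$.

### 1.2. Overview

- Section 2 states the assumptions and develops weighted estimates for the linearized problems.
- Section 3 recalls the real-time iteration scheme.
- Section 4 contains the contractivity theorem.
- Section 5 bounds the loss of optimality.
- Section 6 solves an example exactly and shows in which sense the results are sharp.

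## 2. Newton-type optimization methods

Let $z_i=(s_i,q_i)$ and $z_N=s_N$. We group the primal and dual variables into stages $y_i=(\lambda_i,z_i,\mu_i)$ and $y_N=(\lambda_N,z_N)$. Vectors on the stages $k,\dots,N$ are extended by zero when necessary. We write $|\cdot|$ for the Euclidean and spectral norms, and $\|y\|_\infty=\max_i|y_i|$. The Lagrangian of $P_k(x_k)$ is

$$\mathcal L^k(y)=E(s_N)+\lambda_k^T(x_k-s_k)+\sum_{i=k}^{N-1}\Big(L_i(z_i)+\lambda_{i+1}^T(f_i(z_i)-s_{i+1})+\mu_i^Th_i(z_i)\Big).$$

Let $\mathcal N(y)$ be the set of vectors $t$ whose $\lambda$- and $z$-components vanish and whose $\mu$-components $t_i$ satisfy

$$t_i\in Y_i,\qquad \mu_i^T(\eta-t_i)\le0\quad\text{for all }\eta\in Y_i.$$

The Karush–Kuhn–Tucker (KKT) conditions are $\nabla\mathcal L^k(y)\in\mathcal N(y)$. For $t\in\mathcal N(y)$ and $t'\in\mathcal N(y')$ we have, at each stage separately,

$$t_i-t_i'\in\operatorname{span}(Y_i-Y_i),\qquad (t_i-t_i')^T(\mu_i-\mu_i')\ge0. \tag{2.1}$$

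Let $W_i(y)=\nabla^2_{z_i}\mathcal L^k(y)$, and let $H_i(y)$ be a symmetric approximation that depends only on $(z_i,\lambda_{i+1},\mu_i)$, or on $z_N$ if $i=N$. Replacing each $W_i(y)$ by $H_i(y)$ in $\nabla^2\mathcal L^k(y)$ gives a matrix $J^k(y)$. The Newton-type step $\Delta y$ at $y$ is defined by

$$\nabla\mathcal L^k(y)+J^k(y)\Delta y\in\mathcal N(y+\Delta y). \tag{2.2}$$

This is the KKT system of the usual subproblem with quadratic objective and linearized $f_i$ and $h_i$.

### 2.1. Structure of the Karush–Kuhn–Tucker matrix

Both $\nabla^2\mathcal L^k$ and $J^k$ are block tridiagonal in the stages. Besides identity and Hessian blocks, they contain

$$(A_i,B_i)=\frac{\partial f_i}{\partial(s_i,q_i)},\qquad (G_i,D_i)=\frac{\partial h_i}{\partial(s_i,q_i)}.$$

Fix an initial guess $y^0$. Matrices without an argument are evaluated at $y^0$. We put $H=\operatorname{diag}(H_i)$ and $W=\operatorname{diag}(W_i)$. For $X\in\{H,W\}$, let $J_X^k$ be the KKT matrix at $y^0$ on the stages $k,\dots,N$ with Hessian blocks $X_i$. Finally, let

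$$\mathcal B_k(r)=\{(y_k,\dots,y_N): |y_i-y^0_i|\le r\text{ for all }i\ge k\}.$$

**(A1) Smoothness.** The problem functions are twice continuously differentiable on a neighborhood of $\mathcal B_0(r_0)$. The matrices $A_i,B_i,G_i,D_i,H_i,W_i$ have norm at most $M$. On $\mathcal B_0(r)$, $r\le r_0$, each differs from its value at $y^0$ by at most $\omega(r)$, where $\omega(r)\to0$ as $r\to0$.

**(A2) Rank and stabilizability.** Each $D_i$ has a right inverse $D_i^+$ with $|D_i^+|\le M$. There are $\tau>0$ and matrices $K_i$ with $|K_i|\le M$ and $G_i+D_iK_i=0$ such that $\bar A_i=A_i+B_iK_i$ satisfies

$$|\bar A_{i-1}\cdots\bar A_j|\le Me^{-(i-j)/\tau},\qquad 0\le j\le i\le N.$$

Without path constraints, (A2) is uniform stabilizability. The gains $K_i$ are used only in the analysis.

Define the linear map $\Gamma:v=(v_0,\dots,v_{N-1})\mapsto z$ by

$$s_0=0,\qquad q_i=K_is_i+v_i,\qquad s_{i+1}=A_is_i+B_iq_i.$$

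It is causal: if $v$ vanishes before stage $k$, so does $\Gamma v$. Let

$$\mathcal V=\{v: D_iv_i\in\operatorname{span}(Y_i-Y_i)\text{ for all }i\},\qquad Z=\Gamma\mathcal V.$$

Thus $Z$ is the null space of the linearized dynamics and equality constraints of $P_0$.

### 2.2. The Hessian error in weighted norms

An *$a$-weight* is a sequence $\psi_0,\dots,\psi_N$ with $|\psi_{i+1}-\psi_i|\le a$. Let $\Omega$ multiply stage $i$ by $e^{\psi_i}$, and put $\|y\|_\psi=|\Omega y|$. Note that $\Omega\mathcal V=\mathcal V$. Such exponential scalings are used for sensitivity analysis in [5].

We need two elementary facts. First, a block matrix with $|X_{ij}|\le c_{i-j}$ has operator norm at most $\sum_nc_ne^{a|n|}$ with respect to $\|\cdot\|_\psi$ (the Schur test). Second,

$$|y_i|\le\|y\|_\psi\le(\coth a)^{1/2}\|y\|_\infty\qquad\text{for }\psi_j=-a|i-j|. \tag{2.3}$$

Hence an estimate that holds for all $a$-weights also holds in the maximum norm, with a larger constant.

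For $X\in\{H,W\}$, define a bilinear form on $\mathcal V$ by

$$X_\psi(\xi,\xi')=\xi^T\Omega\Gamma^TX\Gamma\Omega^{-1}\xi'.$$

**(A3) Weighted Hessian error.** There are $a\in(0,1/\tau)$ and $\gamma,\sigma>0$ such that the following holds for every $a$-weight. First,

$$H_\psi(\xi,\xi)\ge\gamma|\xi|^2,\qquad W_\psi(\xi,\xi)\ge\gamma|\xi|^2\qquad(\xi\in\mathcal V).$$

Second, let $\langle\cdot,\cdot\rangle_H$ be the symmetric part of $H_\psi$, with norm $|\cdot|_H$. Define a self-adjoint operator $T$ and a skew-adjoint operator $S$ on this inner product space by $(H_\psi-W_\psi)(\xi,\xi')=\langle\xi,(T+S)\xi'\rangle_H$. Then

$$|T\xi|_H^2+|S\xi|_H^2\le\sigma^2|\xi|_H^2\qquad(\xi\in\mathcal V). \tag{2.4}$$

This assumption follows from a familiar condition without weights.

**(A3′) Unweighted Hessian error.** There are $\gamma_0,\kappa>0$ such that, for all $z\in Z$,

$$z^THz\ge\gamma_0|z|^2,\qquad z^TWz\ge\gamma_0|z|^2,\qquad |z^T(H-W)z|\le\kappa\,z^THz.$$

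*Remark 1.* Suppose that $m_i=0$ and that $H$ is positive definite on $Z$. The nonzero eigenvalues of $(J_H^0)^{-1}(J^0_H-J^0_W)$ are those of the pencil $(H-W,H)$ on $Z$. The infimum of the admissible $\kappa$ is therefore the spectral radius of this matrix. At a solution it is the asymptotic rate of the off-line method; see [1, 10]. Hypothesis (4.1a) of [3] bounds a norm of the same matrix, so it forces this spectral radius to be less than one.

The next result says that weights increase the contraction constant only to second order. Its idea comes from Davies' method for Gaussian heat kernel bounds [2].

**Proposition 2.1.** *Assume (A1), (A2), and (A3′) with $\kappa\le2$, $\tau\ge1$, and $|B_i|\le M/\tau$. There is $c_0\ge2$, depending only on $M$ and $\gamma_0$, such that (A3) holds for every $0<a\le1/(c_0\tau)$ with*

$$\sigma^2=\kappa^2+c_0a^2\tau^2,\qquad \gamma=\frac{\gamma_0}{2(1+M^2)}.$$

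The conditions on $\tau$ and $B_i$ can always be met by enlarging $\tau$ and $M$. They are the natural scaling for a sampled system, where $|B_i|$ and $1/\tau$ are both proportional to the sampling time.

*Proof.* Let $c$ denote constants that depend only on $M$ and $\gamma_0$, and let $\alpha=a\tau\le1/2$. The blocks of $\Gamma$ satisfy $\Gamma_{li}=0$ for $l<i$, $|\Gamma_{ii}|=1$, and $|\Gamma_{li}|\le c\tau^{-1}e^{-(l-i)/\tau}$ for $l>i$. For $\hat X=\Gamma^TX\Gamma$ and $i\ne j$, it follows that

$$|\hat X_{ij}|\le c\,e^{-|i-j|/\tau}\Big(\tau^{-1}+\tau^{-2}\sum_{n\ge1}e^{-2n/\tau}\Big)\le c\tau^{-1}e^{-|i-j|/\tau}.$$

The skew part of $\Omega\hat X\Omega^{-1}-\hat X$ has blocks $\sinh(\psi_i-\psi_j)\hat X_{ij}$. Its symmetric part has blocks $(\cosh(\psi_i-\psi_j)-1)\hat X_{ij}$. By the Schur test, the respective spectral norms are at most

$$\frac c\tau\sum_{n\ge1}an\,e^{-n/(2\tau)}\le c\alpha\qquad\text{and}\qquad \frac c\tau\sum_{n\ge1}a^2n^2e^{-n/(2\tau)}\le c\alpha^2.$$

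Since $|\xi|^2\le(1+M^2)|\Gamma\xi|^2$, we have $\xi^T\hat X\xi\ge2\gamma|\xi|^2$ on $\mathcal V$. If $c_0$ is large and $\alpha\le1/c_0$, we obtain $X_\psi(\xi,\xi)\ge\gamma|\xi|^2$ and $\xi^T\hat H\xi\le(1+c\alpha^2)|\xi|_H^2$. Consequently,

$$|\langle\xi,T\xi\rangle_H|\le\kappa\,\xi^T\hat H\xi+c\alpha^2|\xi|^2\le(\kappa+c\alpha^2)|\xi|_H^2.$$

Thus $T$ has norm at most $\kappa+c\alpha^2$, and $S$ has norm at most $c\alpha$. Adding the squares and enlarging $c_0$ gives (2.4). ∎

### 2.3. The linearized problems

From now on we assume (A1)–(A3). The letter $C$ denotes constants that depend only on $M,\tau,a,\gamma,\sigma$ and, in sections 4 and 5, on the number $\delta$ chosen there. Since $a<1/\tau$, the maps $\Gamma$ and $\Gamma^T$ have norm at most $C$ in every norm $\|\cdot\|_\psi$. In particular, $|\Omega v|_H$ and $\|v\|_\psi$ are uniformly equivalent on $\mathcal V$.

**Lemma 2.2.** *Let $X\in\{H,W\}$, and suppose that*

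$$J_X^ky+g+p=t.$$

*Here $g$ has only $z$-components, and $t$ has only $\mu$-components, with $t_i\in\operatorname{span}(Y_i-Y_i)$ and $t_i^T\mu_i\ge0$. Then there is $v\in\mathcal V$, vanishing before stage $k$, such that for every $a$-weight*

$$\|z-\Gamma v\|_\psi\le C\|p\|_\psi, \tag{2.5a}$$

$$\|y\|_\psi\le C(\|v\|_\psi+\|g\|_\psi+\|p\|_\psi), \tag{2.5b}$$

$$X_\psi(\Omega v,\Omega v)+(\Omega v)^T\Omega\Gamma^Tg\le C\|v\|_\psi\|p\|_\psi, \tag{2.5c}$$

$$\|v\|_\psi+\|y\|_\psi\le C(\|g\|_\psi+\|p\|_\psi). \tag{2.5d}$$

*Proof.* The constraint rows read

$$s_k=p_k^\lambda,\qquad s_{i+1}=A_is_i+B_iq_i+p_{i+1}^\lambda,\qquad G_is_i+D_iq_i+p_i^\mu=t_i. \tag{2.6}$$

For $i\ge k$, set $v_i=q_i-K_is_i+D_i^+p_i^\mu$. Then $D_iv_i=t_i$, so $v\in\mathcal V$. The components $(\tilde s_i,\tilde q_i)$ of $z-\Gamma v$ satisfy

$$\tilde s_k=p^\lambda_k,\qquad \tilde s_{i+1}=\bar A_i\tilde s_i-B_iD_i^+p_i^\mu+p^\lambda_{i+1},\qquad \tilde q_i=K_i\tilde s_i-D_i^+p_i^\mu.$$

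Assumption (A2) and the Schur test give (2.5a).

Put $b=Xz+g+p^z$. The remaining rows are $\lambda_N=b_N$ and

$$\lambda_i=b_i^s+A_i^T\lambda_{i+1}+G_i^T\mu_i,\qquad 0=b_i^q+B_i^T\lambda_{i+1}+D_i^T\mu_i.$$

Adding $K_i^T$ times the second equation to the first eliminates $\mu_i$. This yields

$$\lambda_i=\bar A_i^T\lambda_{i+1}+b_i^s+K_i^Tb_i^q,\qquad -D_i^T\mu_i=b_i^q+B_i^T\lambda_{i+1}=(\Gamma^Tb)_i.$$

Hence $\|\lambda\|_\psi+\|\mu\|_\psi\le C\|b\|_\psi$, which together with (2.5a) proves (2.5b).

Moreover, $v_i^T(\Gamma^Tb)_i=-t_i^T\mu_i\le0$ for each $i\ge k$. Multiply by $e^{2\psi_i}$, sum, and insert $b=X\Gamma v+g+X(z-\Gamma v)+p^z$. By (2.5a), this gives (2.5c). Finally, (2.5c) and (A3) bound $\|v\|_\psi$ by the right-hand side of (2.5d), and (2.5b) completes the proof. ∎

The following consequence is a horizon-independent form of Robinson's strong regularity [14].

**Lemma 2.3.** *For $X\in\{H,W\}$ and every $p$, the inclusion $p+J^k_Xy\in\mathcal N(y)$ has exactly one solution $y=\mathcal S_X^k(p)$. The map $\mathcal S_X^k$ has Lipschitz constant at most $C$ in every norm $\|\cdot\|_\psi$ and in $\|\cdot\|_\infty$.*

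*Proof.* The inclusion is the KKT system for minimizing $\frac12z^TXz+(p^z)^Tz$ subject to (2.6) and $t_i\in Y_i$. In the coordinates $v$ of the preceding proof, the feasible set is given by $D_iv_i\in Y_i$ for $i\ge k$. It is nonempty, closed, and convex, and lies in a translate of $\mathcal V$. By (A3) with $\psi=0$, the objective is strongly convex there, so a minimizer exists. Multipliers exist because the constraint Jacobian is surjective: it is block triangular with diagonal blocks $-I$ and $D_i$.

By (2.1), Lemma 2.2 applies with $g=0$ to the difference of two solutions. Estimates (2.5d) and (2.3) give uniqueness and the Lipschitz bounds. ∎

### 2.4. Local contraction over two steps

The norm of $T+S$ can exceed $\kappa$ by a term of first order in $a$. This could cancel the gain from shrinking the horizon. Over two steps, however, only $\sigma$ matters. The quantity in (2.4) also occurs in Kittaneh's bound for the numerical radius [7]. We need an estimate for inequalities, because active set changes prevent the steps from obeying a linear recursion.

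**Lemma 2.4.** *Let $T$ be self-adjoint and $S$ skew-adjoint, with (2.4). Let $\nu_j=|\xi^j|_H$ for $j=0,1,2$, and suppose that, with $\phi_j\ge0$,*

$$\nu_j^2\le\langle\xi^j,(T+S)\xi^{j-1}\rangle_H+\phi_j\nu_j,\qquad j=1,2.$$

*Then $\nu_2\le\sigma^2\nu_0+\sqrt2\,\sigma\phi_1+2\phi_2$.*

*Proof.* Dividing $T$ and $S$ by $\sigma$, and $\xi^j$ and $\phi_j$ by $\sigma^j$, we may assume $\sigma=1$. Adding the two inequalities gives

$$\nu_2^2+\nu_1^2\le\langle\xi^2+\xi^0,T\xi^1\rangle_H+\langle\xi^2-\xi^0,S\xi^1\rangle_H+\phi_1\nu_1+\phi_2\nu_2.$$

The sum of the two inner products is at most

$$|T\xi^1|_H^2+|S\xi^1|_H^2+\tfrac14|\xi^2+\xi^0|_H^2+\tfrac14|\xi^2-\xi^0|_H^2\le\nu_1^2+\tfrac12(\nu_2^2+\nu_0^2).$$

The hypothesis for $j=1$ and (2.4) also give $\nu_1\le\sqrt2\,\nu_0+\phi_1$. Therefore

$$\nu_2(\nu_2-2\phi_2)\le\nu_0^2+2\phi_1\nu_1\le(\nu_0+\sqrt2\,\phi_1)^2,$$

which implies the claim. ∎

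## 3. Real-time iterations

Let $\Pi^k$ delete the stages before $k$. Starting from $y^0$, the scheme of [3] performs the following operations for $k=0,\dots,N-1$.

1. *Preparation.* Linearize the problem at $y^k$. This does not require $x_k$.
2. *Feedback response.* Once $x_k$ is measured, solve (2.2) at $y^k$ for $\Delta y^k$. Put $\hat y^k=y^k+\Delta y^k$ and apply $u_k=\hat q^k_k$ to (1.1).
3. *Transition.* Set $y^{k+1}=\Pi^{k+1}\hat y^k$.

We distinguish two sources of initial error. The *initial disturbance* is $w_0=x_0-s_0^0$. The *defect of the guess* is

$$d=\|\Delta\bar y\|_\infty,$$

where $\Delta\bar y$ is the first step that would be taken if $x_0=s_0^0$. This step exists by Lemma 2.3. We have $d=0$ exactly when $y^0$ is a KKT point of the nominal problem $P_0(s_0^0)$, for instance an optimal trajectory computed beforehand by any method.

## 4. Contractivity of the real-time iterations

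The condition $\kappa<1$ can now be replaced by $\sigma<e^a$.

**Theorem 4.1** (horizon-independent contractivity). *Assume (A1)–(A3) with $\sigma<e^a$. Choose $\delta\in(\sigma,e^a)$ and put $\theta=\delta e^{-a}<1$. There are $\varepsilon,r,C>0$, depending only on $\delta$ and on the constants and the modulus $\omega$ in (A1)–(A3), and not on $N$, with the following property. If*

$$d\sum_{k=0}^{N-1}\delta^k+\max_{0\le k<N}|w_k|\le\varepsilon, \tag{4.1}$$

*then all steps exist and are unique, and $\hat y^k\in\mathcal B_k(r/2)$. For $0\le k<N$, problem $P_k(x_k)$ has exactly one KKT point $y_*^k$ in $\mathcal B_k(r)$, and for $k\le i\le N$,*

$$|\Delta y^k_i|+|y_i^k-y^k_{*,i}|\le C\Big(\delta^kd+e^{-a(i-k)}\sum_{l=0}^k\theta^{k-l}|w_l|\Big). \tag{4.2}$$

*With $\vartheta=\max\{\theta,e^{-a}\}<1$, the closed loop satisfies*

$$|x_k-s_k^0|+|u_k-q_k^0|\le C\Big(d\sum_{l=0}^k\delta^l+\sum_{l=0}^k(k-l+1)\vartheta^{k-l}|w_l|\Big). \tag{4.3}$$

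*Proof.* We first choose $r\le r_0$ so that $\omega=\omega(r)\le1$ is sufficiently small, and then choose $\varepsilon$. The constants $C$ depend on neither choice.

For $y\in\mathcal B_k(r)$, assumption (A1) and the tridiagonal structure give

$$\|J^k(y)-J_H^k\|+\|\nabla^2\mathcal L^k(y)-J_W^k\|\le C\omega \tag{4.4}$$

in the operator norms induced by $\|\cdot\|_\psi$ and $\|\cdot\|_\infty$. The inclusion (2.2) at $y^k$ is equivalent to

$$\hat y^k=\mathcal S^k_H\Big(\nabla\mathcal L^k(y^k)-J_H^ky^k+(J^k(y^k)-J_H^k)(\hat y^k-y^k)\Big).$$

If $y^k\in\mathcal B_k(r)$ and $\omega$ is small, the right-hand side is a global contraction in $\hat y^k$. The step then exists and is unique. We now estimate the steps, show that the iterates remain in these balls, and compare them with the exact solutions.

*Contraction property.* Let $n<N$, and suppose that $\hat y^k\in\mathcal B_k(r)$ for all $k<n$. Then $\Delta y^0,\dots,\Delta y^n$ are defined. Fix an $a$-weight and put

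$$\eta_k=\|\Delta y^k\|_\psi,\qquad \hat w_k=e^{\psi_k}|w_k|,$$

$$t^k=\nabla\mathcal L^k(y^k)+J^k(y^k)\Delta y^k\in\mathcal N(\hat y^k).$$

Whenever $y^k$ and $\hat y^k$ lie in $\mathcal B_k(r)$, define the residual $\chi^k=\nabla\mathcal L^k(\hat y^k)-t^k$. Integrating $\nabla^2\mathcal L^k$ along the step and using (4.4), we get

$$\|\chi^k+(H-W)\Delta z^k\|_\psi\le C\omega\eta_k, \tag{4.5}$$

where $(H-W)\Delta z^k$ is placed in the $z$-components.

Let $1\le k\le n$. Since $\hat z^{k-1}_{k-1}=(x_{k-1},u_{k-1})$, equation (1.1) implies

$$\nabla\mathcal L^k(y^k)=\Pi^k\nabla\mathcal L^{k-1}(\hat y^{k-1})+\iota_kw_k,$$

where $\iota_k$ inserts a vector into the $\lambda_k$-component. For $w_k=0$ this is the identity on which the proof in [3] rests. Together with (4.4) and (4.5), it gives

$$J_H^k\Delta y^k+g^k+p^k=t^k-\Pi^kt^{k-1},\qquad g^k=-\Pi^k(H-W)\Delta z^{k-1}, \tag{4.6}$$

with a remainder satisfying

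$$\pi_k:=\|p^k\|_\psi\le\hat w_k+C\omega(\eta_k+\eta_{k-1}). \tag{4.7}$$

We have $t^k\in\mathcal N(y^k+\Delta y^k)$ and $\Pi^kt^{k-1}\in\mathcal N(y^k)$. By (2.1), Lemma 2.2 therefore applies to (4.6), whatever the active sets are. Let $v^k$ be the resulting vector, and put $\xi^k=\Omega v^k$ and $\nu_k=|\xi^k|_H$.

For $k\ge2$, estimate (2.5a) gives $\|\Delta z^{k-1}-\Gamma v^{k-1}\|_\psi\le C\pi_{k-1}$. By causality, $\Gamma\Omega\xi^k$ vanishes before stage $k$. The projection in $g^k$ can thus be omitted in (2.5c), and we obtain

$$\nu_k^2\le\langle\xi^k,(T+S)\xi^{k-1}\rangle_H+C(\pi_k+\pi_{k-1})\nu_k,\qquad 2\le k\le n.$$

The operators $T$ and $S$ belong to the full horizon and do not depend on $k$. Lemma 2.4 yields

$$\nu_k\le\sigma^2\nu_{k-2}+C(\pi_k+\pi_{k-1}+\pi_{k-2}),\qquad 3\le k\le n. \tag{4.8}$$

For indices not exceeding $n$, estimate (2.5d) gives

$$\nu_1+\eta_1\le C(\eta_0+\pi_1),\qquad \nu_2\le C(\eta_1+\pi_2), \tag{4.9}$$

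and (2.5a) and (2.5b) give

$$\eta_k\le C(\nu_k+\nu_{k-1}+\pi_k+\pi_{k-1}),\qquad k\ge2. \tag{4.10}$$

Write $[\nu]=\sum_{k=1}^n\delta^{-k}\nu_k$, and similarly for the other sequences. Summing (4.8) and using (4.9), we find

$$(1-\sigma^2/\delta^2)[\nu]\le C(\eta_0+[\pi]).$$

Since $\delta>\sigma$, it follows from (4.9), (4.10), and (4.7) that

$$[\eta]\le C(\eta_0+[\pi])\le C(\eta_0+[\hat w])+C\omega[\eta].$$

For small $\omega$ the last term can be absorbed on the left. Lemma 2.3 also gives $\eta_0\le\|\Delta\bar y\|_\psi+C\hat w_0$. Hence

$$\|\Delta y^n\|_\psi\le C\Big(\delta^n\|\Delta\bar y\|_\psi+\sum_{l=0}^n\delta^{n-l}e^{\psi_l}|w_l|\Big).$$

Now fix $i\ge n$ and take $\psi_j=-a|i-j|$. For $l\le n$ we have $\delta^{n-l}e^{\psi_l}=e^{-a(i-n)}\theta^{n-l}$. By (2.3),

$$|\Delta y^n_i|\le\|\Delta y^n\|_\psi\le C\Big(\delta^nd+e^{-a(i-n)}\sum_{l=0}^n\theta^{n-l}|w_l|\Big). \tag{4.11}$$

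*Well definedness.* Under the same hypothesis, (4.11) also holds with any $k\le n$ in place of $n$. For $i\ge n$, condition (4.1) therefore gives

$$|\hat y_i^n-y_i^0|\le\sum_{k=0}^n|\Delta y_i^k|\le C\Big(d\sum_{k=0}^n\delta^k+\frac{\max_{l\le n}|w_l|}{(1-\theta)(1-e^{-a})}\Big)\le C\varepsilon.$$

Choose $\varepsilon$ with $C\varepsilon\le r/2$. The hypothesis is empty for $n=0$, so induction shows that $\hat y^n\in\mathcal B_n(r/2)$ and that (4.11) holds for all $n<N$. Since $(x_k,u_k)=z_k^0+\sum_{n\le k}\Delta z^n_k$, summing (4.11) with $i=k$ proves (4.3).

*Distance to optimal solutions.* The KKT points of $P_k(x_k)$ are the fixed points of

$$\Psi(y)=\mathcal S_W^k\big(\nabla\mathcal L^k(y)-J_W^ky\big). \tag{4.12}$$

We use the exact Hessian here because the off-line method with $H$ may diverge. By Lemma 2.3 and (4.4), for small $\omega$ the map $\Psi$ has Lipschitz constant at most $1/2$ on $\mathcal B_k(r)$, in all the norms considered. Also $\hat y^k=\mathcal S_W^k(t^k-J_W^k\hat y^k)$. In each of these norms, (4.5) thus gives

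$$\|\Psi(\hat y^k)-\hat y^k\|\le C\|\chi^k\|\le C\|\Delta y^k\|.$$

In the maximum norm this is at most $r/4$ if $\varepsilon$ is small. Then $\Psi$ maps the closed ball of radius $r/2$ around $\hat y^k$ into itself. It has a fixed point $y_*^k$ there, which is unique in $\mathcal B_k(r)$ and satisfies

$$\|\hat y^k-y_*^k\|\le C\|\chi^k\|\le C\|\Delta y^k\| \tag{4.13}$$

in all these norms. Combining (4.13) with (4.11) proves (4.2). ∎

We now express the result in terms of the off-line constant $\kappa$.

**Corollary 4.2** (rate below $\kappa$, threshold above one). *Under the assumptions of Proposition 2.1, let $c_1=1/(8c_0)$. For every $0<\alpha\le c_1\kappa^2/\tau^2$ with $\kappa<e^\alpha$, Theorem 4.1 applies with*

$$a=2\alpha,\qquad \delta=\kappa e^{\alpha},\qquad \theta=\kappa e^{-\alpha}<\kappa.$$

*In particular:*

1. *If $\kappa<1$, then $\delta<1$ for small $\alpha$, and (4.1) follows from the horizon-independent condition $d/(1-\delta)+\max_k|w_k|\le\varepsilon$.*
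2. *If $\kappa<\exp(c_1/\tau^2)$ and $d=0$, one may take $\theta=\kappa\exp(-c_1\kappa^2/\tau^2)$, and (4.1) reduces to $\max_k|w_k|\le\varepsilon$.*

*Proof.* We have $a\le\kappa^2/(4c_0\tau^2)\le1/(c_0\tau)$. Proposition 2.1 gives

$$\sigma^2\le\kappa^2(1+a/4)<\kappa^2e^a=\delta^2,$$

and $\kappa<e^\alpha$ is equivalent to $\delta<e^a$. In case 2, take $\alpha=c_1\kappa^2/\tau^2$. The inequality $\kappa<e^\alpha$ is clear for $\kappa\le1$, and follows from $\alpha\ge c_1/\tau^2$ otherwise. ∎

*Remark 2.* For small $r$, the KKT points in the theorem are minimizers. Let $z\neq0$ lie in the null space of the dynamics and equality constraints of $P_k$, linearized at some $y\in\mathcal B_k(r)$. Then $z$ satisfies (2.6) with $|p|\le C\omega|z|$. The proof of (2.5a) uses only these rows, so $|z-\Gamma v|\le C\omega|z|$ for some $v\in\mathcal V$. By (A1) and (A3), both $z^TH(y)z$ and $z^TW(y)z$ are positive. Thus each subproblem is strictly convex on its feasible set, and $y_*^k$ satisfies the second order sufficient condition.

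*Remark 3.* The radius $r$ can be taken arbitrarily small. Inequalities that have uniformly bounded derivatives, and that hold at $y^0$ with a uniform margin and zero multiplier, therefore stay inactive. They need not be included in $h_i$ when (A2) is checked.

## 5. Comparison with optimal feedback control

Let $V_k(x)$ be the objective value at the KKT point of $P_k(x)$ in $\mathcal B_k(r)$, and let $V_N=E$. The loss caused by applying $u_k$ instead of the exact locally optimal control is

$$\ell_k=L_k(x_k,u_k)+V_{k+1}(f_k(x_k,u_k))-V_k(x_k).$$

The middle term is defined because Theorem 4.1 also applies to the run in which $w_{k+1}$ is replaced by zero. If $w_1=\dots=w_N=0$, the sum of the $\ell_k$ telescopes to $F_{\rm real}-F_{\rm opt}$, the closed-loop cost minus $V_0(x_0)$. This is the quantity bounded in [3, Theorem 5.1].

**Theorem 5.1** (loss of optimality). *In the situation of Theorem 4.1, let all $h_i$ be affine. Then $h_k(x_k,u_k)\in Y_k$ for all $k$, and*

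$$\sum_{k=0}^{N-1}|\ell_k|\le C\sum_{k=0}^{N-1}\big((\delta^kd)^j+|w_k|^j\big) \tag{5.1}$$

*holds with $j=2$. If $H_i(y)=W_i(y)$ for all $y$, and the matrices in (A1) have Lipschitz constant at most $M$ on $\mathcal B_0(r_0)$ with respect to $\|\cdot\|_\infty$, then (5.1) holds with $j=4$. The constant does not depend on $N$.*

*Proof.* Since $h_k$ is affine, $h_k(x_k,u_k)=t_k^k\in Y_k$, and $\hat\mu^k_k$ is normal to $Y_k$ at this point.

Write $y_*^k=(\lambda^*,z^*,\mu^*)$. For $k<N-1$, let $\tilde y$ be the KKT point of $P_{k+1}(f_k(x_k,u_k))$ in $\mathcal B_{k+1}(r)$. The vector $\Pi^{k+1}y_*^k$ is the corresponding point for the initial value $f_k(x_k,q_k^*)$. They are fixed points of two contractions (4.12) that differ only in the initial value. Lemma 2.3 with $\psi=0$ gives

$$|\tilde y-\Pi^{k+1}y_*^k|\le C|u_k-q_k^*|.$$

For $k=N-1$ we need only $\tilde z_N=f_k(x_k,u_k)$, for which the same bound is immediate. This point is within $r$ of $z_N^0$, because it differs from $\hat z_N^k$ by at most $\|\chi^k\|_\infty$.

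Prepend $\tilde z_k=(x_k,u_k)$ and $\tilde\mu_k=\hat\mu_k^k$. By (4.13),

$$|\tilde z-z^*|+|\tilde\mu-\mu^*|\le C\|\chi^k\|_\infty.$$

Both trajectories satisfy the dynamics and start at $x_k$, so

$$\ell_k=\big(\mathcal L^k(\lambda^*,\tilde z,\mu^*)-\mathcal L^k(y_*^k)\big)+\sum_i(\mu_i^*)^T\big(h_i(z_i^*)-h_i(\tilde z_i)\big).$$

By stationarity, the first term has modulus at most $C|\tilde z-z^*|^2$. The multipliers $\mu_i^*$ and $\tilde\mu_i$ are normal to $Y_i$ at $h_i(z_i^*)$ and $h_i(\tilde z_i)$, respectively. Hence the second term lies between zero and

$$\sum_i(\mu_i^*-\tilde\mu_i)^T\big(h_i(z_i^*)-h_i(\tilde z_i)\big)\le C|\tilde\mu-\mu^*|\,|\tilde z-z^*|.$$

It follows that $|\ell_k|\le C\|\chi^k\|_\infty^2$.

In general, $\|\chi^k\|_\infty\le C\|\Delta y^k\|_\infty$. Under the additional assumptions, Taylor's formula gives $\|\chi^k\|_\infty\le C\|\Delta y^k\|_\infty^2$. Thus $|\ell_k|\le C\|\Delta y^k\|_\infty^j$, and (5.1) follows from (4.2) and Young's convolution inequality. ∎

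## 6. Example: An exactly solvable Gauss–Newton iteration

Let $\tau,\kappa>0$ and $\rho=e^{-1/\tau}$. We consider the scalar convex problem without path constraints given by

$$f_i(s,q)=\rho s+(1-\rho)q,\qquad E(s)=\tfrac12\big(1+\tfrac\kappa2s^2\big)^2,\qquad L_i(s,q)=\tfrac12q^2+E(s).$$

The Gauss–Newton Hessians are $H_i(y)=\operatorname{diag}(\kappa^2s_i^2,1)$ and $H_N(y)=\kappa^2s_N^2$. We initialize at $y^0=0$, which solves $P_0(0)$, so $d=0$. At this point, $W-H$ equals $\kappa$ on the state components and zero on the controls. Define

$$\theta_*=\frac{4\rho\,\kappa}{(1+\rho)^2}=\frac{\kappa}{\cosh^2(1/(2\tau))}.$$

**Theorem 6.1.** *For this problem the following statements hold.*

1. *The spectral radius of the Jacobian of the off-line iteration for $P_0(0)$, at its solution, tends to $\kappa$ as $N\to\infty$.*
2. *If $\theta_*<1$, Theorem 4.1 applies with every $\theta\in(\theta_*,1)$.*
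3. *Let $w_k=0$ for $k\ge1$, and let a prime denote the derivative with respect to $x_0$ at zero. With the Catalan numbers $\mathrm{Cat}_k=\frac1{k+1}\binom{2k}k$,*

$$\sup_{N>k}\|(\Delta y^k)'\|_\infty\ge\rho\,\mathrm{Cat}_k\,(\theta_*/4)^k\quad(k\ge1),\qquad \limsup_{k\to\infty}\ \sup_{N>k}|u_k'|^{1/k}\ge\theta_*.$$

Since $\mathrm{Cat}_k^{1/k}\to4$, no estimate (4.2) with a horizon-independent constant can hold for $\theta<\theta_*$. If $\theta_*>1$, there is not even a horizon-independent bound $|u_k|\le C|x_0|$.

*Proof.* *Off-line rate.* Take $K_i=0$. Then $\Gamma^TH\Gamma=I$ and $\Gamma^TW\Gamma=I+\kappa R$, where

$$R_{ij}=(1-\rho)^2\sum_{l=\max(i,j)}^{N-1}\rho^{2l-i-j},\qquad R^{-1}=\frac{(I-\rho\Sigma)(I-\rho\Sigma)^T}{(1-\rho)^2},$$

and $\Sigma$ is the lower shift matrix. The numerator of $R^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2)$ and off-diagonal entries $-\rho$. Gershgorin's theorem gives $R^{-1}\succeq I$. The Rayleigh quotient of $R^{-1}$ at $(1,\dots,1)$ tends to one, so $|R|\to1$. By Remark 1, the spectral radius in statement 1 is $\kappa|R|$.

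*Upper bound.* For any $a$-weight with $a<1/\tau$, Gershgorin's theorem bounds the symmetric part of $\Omega R^{-1}\Omega^{-1}$ from below by $I/m(a)$, where

$$m(a)=\frac{(1-\rho)^2}{1+\rho^2-2\rho\cosh a}>0.$$

Its inverse $\Omega R\Omega^{-1}$ therefore has norm at most $m(a)$ and a positive definite symmetric part. We have $T+S=-\kappa\Omega R\Omega^{-1}$ and

$$|T\xi|^2+|S\xi|^2=\tfrac12|(T+S)\xi|^2+\tfrac12|(T+S)^T\xi|^2.$$

Thus (A3) holds with $\gamma=1$ and $\sigma=\kappa m(a)$. The choice $e^a=(\rho+\rho^{-1})/2$ satisfies $0<a<1/\tau$ and gives $\sigma e^{-a}=\theta_*$. This proves statement 2.

*Lower bounds.* The iterates depend smoothly on $x_0$ and vanish for $x_0=0$. The first step has $(\Delta q^0)'=0$ and $(\Delta s_j^0)'=\rho^j$. For $k\ge1$, the remainder in (4.6) is $o(|x_0|)$. Differentiation gives, for $i\ge k$,

$$(\Delta q_i^1)'=-\kappa(1-\rho)\sum_{j=i+1}^N\rho^{2j-1-i},\qquad (\Delta q_i^k)'=-\kappa\sum_{j\ge k-1}R_{ij}(\Delta q_j^{k-1})'\quad(k\ge2). \tag{6.1}$$

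All terms at step $k$ have sign $(-1)^k$. We may therefore let $N\to\infty$ by monotone convergence, with $R_{ij}\to\frac{1-\rho}{1+\rho}\rho^{|i-j|}$. For the limiting values, put

$$Q_k(t)=\sum_{n\ge0}(\Delta q^k_{k+n})'\,t^n,\qquad \zeta(t)=\frac{1-\rho^2}{1-\rho t},\qquad \beta=-\frac{\theta_*}4.$$

Summing the geometric series in (6.1) gives $Q_1=\frac{\rho}{1-\rho}\beta\zeta$ and

$$Q_{k+1}(t)=-\kappa\,\frac{1-\rho}{1+\rho}\left(\frac{Q_k(t)-Q_k(\rho)}{t-\rho}+\frac{\rho\,Q_k(t)}{1-\rho t}\right).$$

Since $\zeta(\rho)=1$ and $\zeta-1=\rho(t-\rho)\zeta/(1-\rho^2)$, this linear recursion maps $\zeta^j$ to $\beta(\zeta+\dots+\zeta^{j+1})$. Hence

$$Q_k=\frac{\rho}{1-\rho}\,\beta^k\sum_{j=1}^kc_{kj}\zeta^j,\qquad c_{11}=1,\qquad c_{k+1,j}=\sum_{l\ge\max(1,j-1)}c_{kl}.$$

Let $\Xi(t)=(1-\sqrt{1-4t})/2$, so that $\Xi=t/(1-\Xi)$. This identity shows that the coefficients of the powers $\Xi^j$ obey the same recursion as the $c_{kj}$. Thus $\sum_kc_{kj}t^k=\Xi(t)^j$. Consequently, $\sum_jc_{kj}$ is the $k$th coefficient of $\Xi/(1-\Xi)$, which is $\mathrm{Cat}_k$. We obtain

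$$\frac{\rho}{1-\rho}|\beta|^k\,\mathrm{Cat}_k=|Q_k(\rho)|\le\frac1{1-\rho}\sup_i|(\Delta q_i^k)'|,$$

which proves the first lower bound.

For the second, note that $u_k'=\sum_{l=1}^k(\Delta q_k^l)'$. Near $t=0$, the limiting values satisfy

$$U(t):=\sum_ku_k't^k=\sum_{l\ge1}t^lQ_l(t)=\frac{\rho}{1-\rho}\,\frac{\zeta(t)\,\Xi(\beta t)}{1-\zeta(t)\,\Xi(\beta t)}.$$

Suppose that the radius of convergence of $U$ exceeded $1/\theta_*$. Solving for $\Xi(\beta t)$ would then continue $\sqrt{1+\theta_*t}$ meromorphically to a disk containing $-1/\theta_*$. This is impossible, because its square has a simple zero there. The Cauchy–Hadamard formula completes the proof. ∎

For instance, let $\rho=0.1$ and $\kappa=2$. On long horizons the solution is an unstable fixed point of the off-line Gauss–Newton method, with spectral radius close to $2$. The real-time iteration nevertheless contracts, with $\theta_*=80/121\approx0.66$. Its threshold is $\kappa=3.025$, and this threshold tends to infinity as $\rho\to0$.

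*Remark 4* (the order $\tau^{-2}$ is optimal). For $\tau\ge1$ and $\kappa\le2$, the example satisfies the assumptions of Proposition 2.1 with $M=2$ and $\gamma_0=1/2$, because $R\preceq I$. Its threshold is $\cosh^2(1/(2\tau))\le\exp(1/(4\tau^2))$. For this class of problems, the threshold in Corollary 4.2 can therefore be improved only in the constant $c_1$.

*Remark 5* (the two rates in (4.2) are both needed). Take the feasible guess $s_i^0=q_i^0=x_0$, $\lambda^0=0$. Then $w_0=0$ and $d=O(|x_0|)$, uniformly in $N$. Now $(\Delta q_i^0)'\le-1$ for all $i$, and the second recursion in (6.1) holds from $k=1$ on. Its limiting kernel satisfies $\sum_{n\in\mathbb Z}\frac{1-\rho}{1+\rho}\rho^{|n|}=1$. Letting first $N\to\infty$ and then $i\to\infty$ gives $\sup_N\|(\Delta q^k)'\|_\infty\ge\kappa^k$. A defect spread over the whole horizon thus evolves at the off-line rate, and the factor $\delta^k$ in (4.2) cannot be replaced by $\theta^k$.

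## 7. Conclusions

Under uniform smoothness, rank, stabilizability, and second order conditions, we have proved local contractivity of the real-time iteration on shrinking horizons, with constants independent of the horizon length. The result allows persistent small disturbances and changing active sets. For affine path constraints it yields a quadratic bound on the loss of optimality, and a quartic bound for exact Lipschitz continuous Hessians.

Shrinking the horizon itself contributes to the contraction. An exponential weight of slope $a$ gains a factor $e^{-a}$ per sample, while the contraction constant grows only by a term of order $a^2$. Disturbances are therefore removed at a rate below $\kappa$, and a scheme initialized at a nominal solution tolerates a range of Hessian errors for which the off-line method is unstable. In the example, the weighted criterion gives the exact rate and threshold.
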